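\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fed}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Primal--dual fast gradient method with a nearly optimal number of passes over the constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fast gradient method with a model handles $m$ smooth convex constraints by linearizing all of them at every step. It needs $\kappa^{1/2}$ such passes, where $\kappa=LR^2/\e$. We determine how many passes are needed when individual constraints may be sampled between them. If the violation is measured in the normalized $\ell_r$ norm, the answer is $\kappa^{r/(3r+1)}$ up to logarithms. This is $\kappa^{1/4}$ for the mean violation and $\kappa^{2/7}$ for the root mean square, both below the barrier $\kappa^{1/3}$ known for the maximum. Our method returns a primal and a dual solution, and its bounds do not involve Lipschitz constants of the constraints. The matching lower bound holds for large $m$ and all randomized methods that sample at most a small multiple of $m/\ln\kappa$ constraints outside the passes. We also bound the total number of evaluations, by $\widetilde O(m\kappa^{1/4}+\sqrt{m\kappa})$ in the case of the mean. For $m\le\kappa^{2r/(3r+1)}$ the total is optimal up to logarithms, with no restriction on sampling.
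\end{abstract}

\noindent\textbf{Keywords:} primal--dual method, model of a function, functional constraints, variance reduction, lower bounds.

\section*{Introduction}

The concept of a model of a function \cite{GT} grew out of the inexact oracle of \cite{DGN}. It lets an accelerated method keep the nonsmooth structure of a problem inside its auxiliary problems. Tyurin \cite{T} showed that the multipliers of these auxiliary problems recover a solution of the dual problem. With $m$ smooth black-box constraints, the natural model linearizes all of them. This gives $O(\sqrt\kappa)$ passes over the constraints, however large their gradients are \cite[Section 2.3]{N}, \cite{ZL}. For a smooth average of $m$ functions, sampling removes almost all full passes \cite{XZ,AZ}. We ask how much of this saving survives for constraints.

The closest earlier results concern the maximum of $m$ functions. Carmon, Jambulapati, Jin and Sidford proved the lower bound $m\kappa^{1/3}+\sqrt{m\kappa}$ \cite{C21} and the upper bound $m\kappa^{1/3}+(MR/\e)^2$ \cite{C24}, up to logarithms, where $M$ bounds the gradients. An average of nonsmooth compositions can be smoothed \cite{N05} and passed to an incremental method, as in \cite{DP}. This also brings $M$ into the bound. For the mean or the Euclidean norm of the violation, we know of no published bound that improves on $m\sqrt\kappa$ and is free of $M$ and of the dimension.

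We show that the exponent $1/3$ is special to the maximum, and we find the exponent for every $\ell_r$ norm. The method rests on a dichotomy borrowed from interior-point methods: near a solution, each constraint has either a sizable multiplier or a sizable slack. Constraints of the first kind have small total curvature on the set of near-optimal points. Constraints of the second kind can be smoothed very coarsely at almost no cost. We also use ball-constrained steps \cite{C21,C24}, accelerated proximal steps \cite{G,MS}, and the telescoping of Bregman divergences from the theory of relative smoothness \cite{LFN}.

\section*{Primal--dual method}

Let $Q\subset\mathbb R^n$ be a compact convex set of Euclidean diameter at most $R$. Let $f_1,\dots,f_m$ be convex functions on $\mathbb R^n$ with $L$-Lipschitz gradients, and put $F=(f_1,\dots,f_m)$. For $1\le r\le\infty$ write
\[
|s|_r=\Big(\frac1m\sum_i|s_i|^r\Big)^{1/r},\qquad |s|_\infty=\max_i|s_i|,\qquad \theta=1/r.
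\]
We study the problem
\begin{equation}\label{main}
P(x)=\psi(x)+h(F(x))\to\min_{x\in Q}.
\end{equation}
Here $\psi$ is convex and continuous. The function $h$ is convex, nondecreasing in each argument, and $1$-Lipschitz in $|\cdot|_r$. The main example is the violation $h(s)=|[s]_+|_r$. The dual problem is
\[
g(z)=h^*(z)+\max_{x\in Q}\,[-\psi(x)-\la z,F(x)\ra]\to\min_{z\in\mathbb R^m_+},
\]
where $h^*$ is the conjugate of $h$. The gap $P(x)+g(z)$ bounds both the primal and the dual error. We assume $\kappa=LR^2/\e\ge1$.

\begin{fed}
A \emph{call} returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$ and one point $x\in Q$. A \emph{pass} is a batch of at most $m$ calls, all chosen before any of them is answered. Calls outside passes are \emph{single calls}.
\end{fed}

The data $Q,\psi,h,L,R$ are known. As usual for methods with a model, auxiliary convex problems built from known data are solved exactly and are not charged. Each pass of our methods evaluates all functions at one point $w$. It gives the linearization $\ell_w$, whose error we denote by $D$:
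\[
\ell_w(x)=F(w)+\nabla F(w)(x-w),\qquad D(x,w)=F(x)-\ell_w(x).
\]

Until Theorem~\ref{upper} we normalize $L=R=1$. For points of $Q$ we then have
\begin{equation}\label{D}
0\le D_i(x,w)\le\tfrac12\norm{x-w}^2,\qquad |D_i(x,w)-D_i(x,w')|\le2\norm{w-w'}.
\end{equation}
We also use the standard \emph{three-point inequality} (cf.\ \cite[Lemma 1]{T}). Suppose that $p$ minimizes, over a convex set, the sum of a convex function and a differentiable convex function $d$. Then the value at a feasible $u$ exceeds the minimum by at least $d(u)-d(p)-\la\nabla d(p),u-p\ra$.

\begin{lem}\label{vr}
Let $\chi$ be a known closed $\lambda$-strongly convex function with nonempty domain in $Q$. Let $b\ge0$, $\sum_i b_i\le6$ and $0<\xi<1/2$. Then $\chi+\la b,F\ra$ can be minimized to accuracy $\xi$, with probability $1-\xi$, at either of the following costs:
\begin{enumerate}
\item[(i)] $O(\ln\frac1\xi)$ passes and $O((1+1/\lambda)\ln\frac1\xi)$ single calls;
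\item[(ii)] $O((m+\sqrt{m/\lambda})\ln\frac1\xi)$ calls in total.
\end{enumerate}
\end{lem}

\begin{proof}
We use two published results on an average of $m'$ convex functions with $L'$-Lipschitz gradients plus a $\lambda$-strongly convex proximal term. Prox-SVRG reduces the expected error by a constant factor with one full gradient and $O(1+L'/\lambda)$ component gradients \cite{XZ}. Katyusha does so with $O(m'+\sqrt{m'L'/\lambda})$ component gradients \cite{AZ}.

Split $b_if_i$ into $\lceil mb_i\rceil$ equal parts and add zero functions. This writes $\la b,F\ra$ as such an average with $m'=7m$ and $L'=7$. One full proximal gradient step gives a starting error of at most $3$. Reduce the expected error to $\xi^2$ and apply Markov's inequality.
\end{proof}

Fix a number $\Lambda\ge1$. Call a positive quantity \emph{moderate} if its logarithm is $O(\Lambda)$ in absolute value. A \emph{Lagrangian solve} is one pass followed by one use of Lemma~\ref{vr} with a sufficiently small moderate tolerance. Until Theorem~\ref{upper} we assume that all solves succeed.

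Our first method minimizes over $Q$ a function of the form
\begin{equation}\label{local}
\Psi(x)=\max_{z\in Z}\cL(x,z),\qquad \cL(x,z)=\chi(x)+\la b+z,F(x)\ra-E(z).
\end{equation}
In \eqref{local} the list $F$ may contain repetitions, and we assume the following.
\begin{itemize}
\item $\chi$ is known, continuous and $\lambda$-strongly convex.
\item $b\ge0$ and $\sum_i b_i\le2$.
\item $Z$ is a known compact convex subset of $\{z\ge0:\sum_i z_i\le2\}$.
\item $E$ is known and continuous, and $E(z)-\tau\sum_i z_i\ln z_i$ is convex.
\item $\lambda$ and $\tau$ are moderate.
\end{itemize}
Put $\rho=\min\{1,\sqrt{\tau/110}\}$. As in sequential quadratic programming, we linearize $F$ under the maximum and restore its curvature with the previous multipliers $\zeta$:
\[
\cL_{w,\zeta}(x,z)=\chi(x)+\la b,F(x)\ra+\la z,\ell_w(x)\ra+2\la\zeta,D(x,w)\ra-E(z).
\]
The only unknown part of $\max_z\cL_{w,\zeta}(\cdot,z)$ is $\la b+2\zeta,F\ra$, so Lemma~\ref{vr} applies to it.

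\begin{algorithm}[H]
\caption{Primal--dual method for \eqref{local}}\label{A1}
\begin{algorithmic}[1]
\REQUIRE a point $y\in Q$.
\LOOP
\STATE $X:=\{x\in Q:\norm{x-y}\le\rho\}$, $w:=y$; choose any $\zeta\in Z$.
\FOR{$O(\Lambda)$ steps}
\STATE Minimize $\max_{z\in Z}\cL_{w,\zeta}(\cdot,z)$ over $X$ by a Lagrangian solve, obtaining $x$.
\STATE Let $z$ maximize $\cL_{w,\zeta}(x,\cdot)$ over $Z$, and set $(w,\zeta):=(x,z)$.
\ENDFOR
\STATE If $\norm{w-y}\le\rho/2$, return $w$. Otherwise set $y:=w$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{contract}
For any moderate $\xi$, the inner loop can be made to end within distance $\xi$ of the minimizer of $\Psi$ over $X$, using $O(\Lambda)$ Lagrangian solves.
\end{lem}

\begin{proof}
Put $\mathsf d(z,z')=\sum_i(\sqrt{z_i}-\sqrt{z_i'})^2$. Suppose that $z$ maximizes a linear function minus $E$ over $Z$. Then the value at $z'\in Z$ is smaller by at least $\tau\mathsf d(z,z')$. To see this, compare $z$ with $(1-t)z+tz'$, use $a\ln(a/c)-a+c\ge(\sqrt a-\sqrt c)^2$, and let $t\to0$.

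Let $(x_*,z_*)$ and $(\hat x,\hat z)$ be the saddle points of $\cL$ and $\cL_{w,\zeta}$ on $X\times Z$. By the preceding remark and the three-point inequality,
\begin{align*}
\cL(\hat x,z_*)-\cL(x_*,\hat z)&\ge\tfrac\lambda2\norm{\hat x-x_*}^2+\tau\mathsf d(\hat z,z_*),\\
\cL_{w,\zeta}(x_*,\hat z)-\cL_{w,\zeta}(\hat x,z_*)&\ge\tfrac\lambda2\norm{\hat x-x_*}^2+\tau\mathsf d(\hat z,z_*)+2\la\zeta,D(x_*,\hat x)\ra.
\end{align*}
Add these inequalities and use $\cL_{w,\zeta}-\cL=\la2\zeta-z,D(x,w)\ra$:
\begin{multline}\label{sum}
2\la\zeta,D(x_*,\hat x)\ra+\lambda\norm{\hat x-x_*}^2+2\tau\mathsf d(\hat z,z_*)\\
\le\la2\zeta-\hat z,D(x_*,w)\ra+\la z_*-2\zeta,D(\hat x,w)\ra.
\end{multline}

For $a,c\ge0$ we have $|a-c|\le c/10+11(\sqrt a-\sqrt c)^2$. On $X\times X$ we have $D_i\le2\rho^2\le\tau/55$. So each vector $D$ in \eqref{sum} satisfies
\[
|\la z-z_*,D\ra|\le0.1\la z_*,D\ra+0.2\,\tau\mathsf d(z,z_*)\qquad(z\in Z).
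\]
Use this to replace $\zeta$ and $\hat z$ by $z_*$ in the inner products of \eqref{sum}, and discard the term $-0.8\la z_*,D(\hat x,w)\ra$ on the right. With
$W(x,z)=\la z_*,D(x_*,x)\ra+\tau\mathsf d(z,z_*)$ we obtain
\begin{equation}\label{W}
1.8\,W(\hat x,\hat z)+\lambda\norm{\hat x-x_*}^2\le1.3\,W(w,\zeta).
\end{equation}

If the solve has tolerance $\xi_1$, the computed pair satisfies
\[
\tfrac\lambda2\norm{x-\hat x}^2+\tau\mathsf d(z,\hat z)\le\cL_{w,\zeta}(x,z)-\cL_{w,\zeta}(\hat x,\hat z)\le\xi_1.
\]
The metric $\sqrt{\mathsf d}$ is at most $2$ on $Z$. Together with \eqref{D} and \eqref{W}, this gives
\[
W(x,z)\le\tfrac34W(w,\zeta)+4\sqrt{2\xi_1/\lambda}+4\sqrt{\tau\xi_1}.
\]
Initially $W\le5\tau$. Hence $O(\Lambda)$ steps with a moderate $\xi_1$ bring $W$ below any prescribed moderate number. One more use of \eqref{W} bounds $\norm{\hat x-x_*}$, and therefore $\norm{x-x_*}$.
\end{proof}

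\begin{cor}\label{balls}
Let $p$ minimize $\Psi$ over $Q$, and let $\xi\le\rho^2/24$ be moderate. Algorithm~\ref{A1}, started at $y$, returns a point within distance $\xi$ of $p$ after $O(\Lambda(1+\norm{y-p}^2/\rho^2))$ Lagrangian solves.
\end{cor}

\begin{proof}
If the algorithm stops, then $\norm{x_*-y}<\rho$, so $x_*=p$.

In every round $\la p-x_*,x_*-y\ra\ge0$. Indeed, if $x_*\ne p$, then $\Psi<\Psi(x_*)$ on the segment $(x_*,p]$, so this segment lies outside the ball. Consequently, a round that does not stop has
\[
\norm{w-p}^2\le\norm{x_*-p}^2+2\xi\le\norm{y-p}^2-(\rho/2-\xi)^2+2\xi\le\norm{y-p}^2-\rho^2/8.\qedhere
\]
\end{proof}

\section*{Fast primal--dual method}

We first treat one particular outer function, to which all others will be reduced. Let
\begin{equation}\label{par}
K\ge1,\qquad 1/K\le\sigma\le1,\qquad \sigma K^{-3}\le\e\le1,\qquad \Lambda=\ln(3mK),
\end{equation}
and let
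\begin{equation}\label{core}
P(x)=\psi(x)+\pi(F(x)),\qquad \pi(s)=\frac1m\sum_i[s_i]_++\sigma\max_i[s_i]_+.
\end{equation}
Write $P_*=\min_QP$. Raising every $s_i$ by $t\ge0$ raises $\pi$ by at most $2t$.

The method works in phases. A phase starts with an error level $\Delta$, a point $x_0$, an index set $B$, and a finite set $\cV\ni x_0$ of linearization points. It uses the parameters
\[
\mu=\frac\Delta{100},\quad \tau=\frac{\mu}{2\sigma\Lambda},\quad \gamma=\frac1{40K},\quad \alpha=\frac\gamma{1+\gamma},\quad \lambda=\mu(\alpha^{-2}-1).
\]
Put $\underline F=\max_{v\in\cV}\ell_v$, taken coordinatewise, and $\Gamma(u,s)=\psi(u)+\pi(s)-P_*$.

\begin{fed}
The state $(\Delta,x_0,B,\cV)$ is \emph{admissible} if
\begin{enumerate}
\item[(a)] $P(x_0)\le P_*+\Delta$;
\item[(b)] $f_i(x_0)\le-K\mu$ for all $i\notin B$;
\item[(c)] whenever $u\in Q$ and $\underline F(u)\le s\le F(u)$,
\[
\frac1m\sum_{i\in B}(s-\ell_{x_0}(u))_i\le4K\big(\Gamma(u,s)+3\Delta\big).
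\]
\end{enumerate}
\end{fed}

Condition (b) gives slack outside $B$. Condition (c) with $s=F(u)$ bounds the curvature inside $B$, which we denote by $D_B(x,w)=\frac1m\sum_{i\in B}D_i(x,w)$. Define
\begin{align*}
\varphi_i(t)&=\max_{0\le\zeta\le1}\big\{\zeta t+\mu\min(1,K\zeta)+\mathbf 1[i\notin B]\,\tau\zeta(1-\ln\zeta)\big\},\\
H_1(s)&=\frac1m\sum_{i\in B}\varphi_i(s_i),\\
H_2(s)&=\frac1m\sum_{i\notin B}\varphi_i(s_i)+\sigma\tau\ln\Big(1+\sum_{i=1}^m e^{s_i/\tau}\Big),
\end{align*}
and $H=H_1+H_2$. The term $\mu\min(1,K\zeta)$ will produce the next set $B$. The phase minimizes
\[
\Phi(x)=\psi(x)+H(F(x))+\gamma D_B(x,x_0)+\tfrac\mu2\norm{x-x_0}^2
\]
over $Q$. Let $x^\circ$ be the minimizer and $\Phi^\circ=\Phi(x^\circ)$. Since $H\ge\pi$, we have $\Phi\ge P$.

Although $\tau$ may be much larger than $\Delta$, the smoothing costs little halfway to $x_0$. Under (b), every $s\in\mathbb R^m$ satisfies
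\begin{equation}\label{half}
H\Big(\frac{s+F(x_0)}2\Big)\le\frac{\pi(s)+\pi(F(x_0))}2+2\mu.
\end{equation}
Indeed, $\varphi_i(t)\le[t]_++\mu$ for $i\in B$. For $i\notin B$ the argument of $\varphi_i$ is at most $\frac12[s_i]_+-\tau\Lambda$. Its value is therefore at most $\frac12[s_i]_++\mu+\tau e^{-\Lambda}$, and $\tau e^{-\Lambda}\le\mu/2$. Finally, the logarithmic term exceeds the maximum term of $\pi$ by at most $\sigma\tau\ln(m+1)\le\mu/2$.

We use two models of $\Phi$ at a point $w$. The lower model $\Phi_w$ replaces every occurrence of $F(x)$, including the one in $D_B(x,x_0)$, by $\ell_w(x)$. The upper model linearizes only inside $H_1$:
\[
U_w(x)=\Phi(x)-H_1(F(x))+H_1(\ell_w(x))+D_B(x,w).
\]
Each $\varphi_i$ is nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{models}
\Phi_w\le\Phi\le\Phi_w+2\norm{\cdot-w}^2,\qquad \Phi\le U_w\le\Phi+D_B(\cdot,w).
\end{equation}

The function $U_w+\frac\lambda2\norm{\cdot-y}^2$ has the form \eqref{local}, with $b_i=(1+\gamma)\mathbf 1[i\in B]/m$. The maximum over $z$ represents $H_2$. Its coordinates are the variables $\zeta/m$ for $i\notin B$, together with $\sigma$ times the probabilities in the entropy representation of the logarithmic term.

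\begin{algorithm}[H]
\caption{Fast primal--dual method for \eqref{core}}\label{A2}
\begin{algorithmic}[1]
\REQUIRE parameters \eqref{par} and a point $w\in Q$.
\STATE $x_0:=\argmin_Q[\psi+\pi(\ell_w)]$, $B:=\{1,\dots,m\}$, $\cV:=\{x_0\}$, $\Delta:=1$.
\WHILE{$4\Delta>\e$}
\STATE $\tilde x_{-1}:=\tilde x_0:=x_0$.
\FOR{$k=0,\dots,N-1$, where $N=O(K\Lambda)$}
\STATE $\tilde y_k:=\tilde x_k+\frac{1-\alpha}{1+\alpha}(\tilde x_k-\tilde x_{k-1})$.
\STATE Apply Algorithm~\ref{A1} to $U_{\tilde x_k}+\frac\lambda2\norm{\cdot-\tilde y_k}^2$, starting from the projection of $\tilde y_k$ onto $Q$. Call the result $\tilde x_{k+1}$.
\ENDFOR
\STATE $x^+:=\argmin_Q[\Phi_{\tilde x_N}+2\norm{\cdot-\tilde x_N}^2]$.
\STATE $B:=\{i:f_i(x^+)>-\frac34K\mu\}$, $\cV:=\cV\cup\{x^+\}$, $x_0:=x^+$, $\Delta:=\frac34\Delta$.
\ENDWHILE
\ENSURE $x_0$ and $\underline F$.
\end{algorithmic}
\end{algorithm}

The model is taken at $\tilde x_k$ and not at the extrapolated point. This is what allows the divergences $D_B$ to telescope in the next proof. In every executed phase $\mu,\tau,\lambda$ are moderate, and
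\begin{equation}\label{sizes}
\lambda\ge16K^2\Delta\ge4K^2\e,\qquad \rho^{-2}=O(K^3\Lambda).
\end{equation}

\begin{lem}\label{phase}
A phase that starts from an admissible state uses $O(K\Lambda^2)$ Lagrangian solves and gives $\Phi(x^+)\le\Phi^\circ+\mu^3/(8m)$.
\end{lem}

\begin{proof}
Let $x_{k+1}$ be the exact minimizer of the function in line 6. By Corollary~\ref{balls} we can arrange $\norm{x_{k+1}-\tilde x_{k+1}}\le\xi$ for a small moderate $\xi$. Put $x_{-1}=x_0$ and
\[
y_k=x_k+\tfrac{1-\alpha}{1+\alpha}(x_k-x_{k-1}),\qquad v_k=x_{k-1}+(x_k-x_{k-1})/\alpha.
\]
Then $\norm{y_k-\tilde y_k}\le3\xi$. The three-point inequality, \eqref{models} and \eqref{D} give, for all $u\in Q$,
\begin{multline}\label{step}
\Phi(x_{k+1})+\tfrac\lambda2\norm{x_{k+1}-y_k}^2+\tfrac{\lambda+\mu}2\norm{u-x_{k+1}}^2+(1+\gamma)D_B(u,x_{k+1})\\
\le\Phi(u)+D_B(u,x_k)+\tfrac\lambda2\norm{u-y_k}^2+\xi',
\end{multline}
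where $\xi'=(12\lambda+2)\xi$.

Add \eqref{step} at $u=x_k$ with weight $1-\alpha$ and at $u=x^\circ$ with weight $\alpha$. Discard $D_B(x_k,x_{k+1})\ge0$ on the left. For $\bar u=(1-\alpha)x_k+\alpha x^\circ$ and any $a$,
\[
(1-\alpha)\norm{x_k-a}^2+\alpha\norm{x^\circ-a}^2=\norm{\bar u-a}^2+\alpha(1-\alpha)\norm{x_k-x^\circ}^2.
\]
Moreover,
\[
\bar u-x_{k+1}=\alpha(x^\circ-v_{k+1}),\qquad \bar u-y_k=\tfrac\alpha{1+\alpha}\big[(x^\circ-v_k)+\alpha(x^\circ-x_k)\big].
\]
Since $(\lambda+\mu)\alpha^2=\mu$, convexity of the squared norm yields
\[
\lambda\norm{\bar u-y_k}^2\le\mu(1-\alpha)\big[\norm{x^\circ-v_k}^2+\alpha\norm{x^\circ-x_k}^2\big].
\]
The terms with $\norm{x^\circ-x_k}^2$ now cancel. Using $\alpha(1+\gamma)=\gamma$ and $\alpha=(1-\alpha)\gamma$, we arrive at
\begin{equation}\label{energy}
\cE_{k+1}+\tfrac\lambda2\norm{x_{k+1}-y_k}^2\le(1-\alpha)\cE_k+\xi',
\end{equation}
where
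\[
\cE_k=\Phi(x_k)-\Phi^\circ+\gamma D_B(x^\circ,x_k)+\tfrac\mu2\norm{v_k-x^\circ}^2\ge0.
\]
By (a) and \eqref{half} with $s=F(x_0)$,
\[
\cE_0=[\psi+H(F)](x_0)-[\psi+H(F)](x^\circ)\le\Delta+2\mu\le2\Delta.
\]

Strong convexity and \eqref{energy} give
\[
\tfrac\mu2\norm{x_N-x^\circ}^2\le\cE_N\le2\Delta(1-\alpha)^N+\xi'/\alpha.
\]
By \eqref{models}, $\Phi(x^+)\le\Phi^\circ+2\norm{\tilde x_N-x^\circ}^2$. So $N=O(K\Lambda)$ and a moderate $\xi$ give the stated accuracy.

Summing \eqref{energy} and using \eqref{sizes}, we get $\sum_k\norm{x_{k+1}-\tilde y_k}^2\le K^{-2}$ for a small enough moderate $\xi$. Projection onto $Q$ does not increase these distances. By Corollary~\ref{balls}, the number of solves is $O(\Lambda(N+K^{-2}\rho^{-2}))=O(K\Lambda^2)$.
\end{proof}

\begin{lem}\label{inv}
All states of Algorithm~\ref{A2} are admissible. Its output satisfies
\begin{equation}\label{cert}
P(x_0)\le\min_{u\in Q}\,[\psi(u)+\pi(\underline F(u))]+\e.
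\end{equation}
\end{lem}

\begin{proof}
In the first state, (a) follows from \eqref{D} and (b) is vacuous. Condition (c) holds because its left side is at most $1/2$ and $\Gamma\ge-1$.

Consider a phase that starts from an admissible state. By the optimality condition for $\Phi$, there is a nonnegative $z\in\partial H(F(x^\circ))$ such that $x^\circ$ minimizes over $Q$ the function
\begin{multline*}
\mathcal M(x)=\psi(x)+H(F(x^\circ))+\la z,\ell_{x^\circ}(x)-F(x^\circ)\ra\\
+\frac\gamma m\sum_{i\in B}(\ell_{x^\circ}(x)-\ell_{x_0}(x))_i+\tfrac\mu2\norm{x-x_0}^2.
\end{multline*}
Its minimum is $\Phi^\circ$.

Take $(u,s)$ as in (c), with also $s\ge\ell_{x^\circ}(u)$. Evaluate $\mathcal M$ at $(u+x_0)/2$ and use the subgradient inequality for $H$ at $(s+F(x_0))/2$. The sum over $B$ contributes at most $\frac\gamma2\cdot4K(\Gamma+3\Delta)$, by (c) and $\ell_{x^\circ}(x_0)\le F(x_0)$. With (a) and \eqref{half} we find
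\begin{align}
\Phi^\circ-P_*+\tfrac12\la z,s-\ell_{x^\circ}(u)\ra
&\le\tfrac12(\Gamma+\Delta)+2\mu+\tfrac1{20}(\Gamma+3\Delta)+\tfrac\mu8\notag\\
&\le0.55\,\Gamma(u,s)+0.68\,\Delta.\label{key}
\end{align}
Taking a minimizer $u$ of $P$ and $s=F(u)$ gives $\Phi^\circ\le P_*+0.68\Delta$. By Lemma~\ref{phase}, the new state satisfies (a). It satisfies (b) by the choice of the new index set, which we call $B^+$.

Next we show that
\begin{equation}\label{big}
z_i\ge\frac1{2Km}\qquad(i\in B^+).
\end{equation}
We have $z_i\ge\zeta_i/m$, where $\zeta_i$ is the subgradient of $\varphi_i$ that enters $z$. It attains the maximum defining $\varphi_i(f_i(x^\circ))$. Suppose $\zeta_i<1/(2K)$. Compare $\zeta_i$ with $\zeta=1/K$ in the definition of $\varphi_i(f_i(x^+))$. At the point $f_i(x^+)$, the function $\varphi_i$ exceeds its tangent of slope $\zeta_i$ by at least
\[
(1/K-\zeta_i)(f_i(x^+)+K\mu)>\mu/8.
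\]
All other terms of $\Phi-\mathcal M$ are nonnegative. Hence $\Phi(x^+)-\Phi^\circ\ge\Phi(x^+)-\mathcal M(x^+)>\mu/(8m)$, contrary to Lemma~\ref{phase}. This proves \eqref{big}.

It remains to check (c). Lemma~\ref{phase} and strong convexity give $\norm{x^+-x^\circ}\le\mu/2$. So the coordinates of $\ell_{x^+}$ and $\ell_{x^\circ}$ differ by at most $\mu$ on $Q$. Let $(u,s)$ be as in (c) for the new state, and put $s'=\max\{s,\ell_{x^\circ}(u)\}$. Then \eqref{key} applies to $(u,s')$, and $\Gamma':=\Gamma(u,s')\le\Gamma(u,s)+2\mu$. By \eqref{big},
\[
\frac1m\sum_{i\in B^+}(s-\ell_{x^+}(u))_i\le\mu+2K\la z,s'-\ell_{x^\circ}(u)\ra\le\mu+4K(0.55\,\Gamma'+0.68\,\Delta).
\]
The last bracket is nonnegative by \eqref{key}, so it is at most $\Gamma'+1.24\Delta$. The whole expression is therefore at most $4K(\Gamma(u,s)+\frac94\Delta)$. This is (c) for the new state.

Finally, take $s=\underline F(u)$ in (c). The left side is nonnegative, so $\psi+\pi(\underline F)\ge P_*-3\Delta$ on $Q$. Together with (a) and $4\Delta\le\e$, this gives \eqref{cert}.
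\end{proof}

We return to problem \eqref{main} with arbitrary $L$ and $R$. Put
\[
K_1=\kappa^{1/(3+\theta)},\qquad K_2=\max\Big\{(\kappa m^{-\theta})^{1/(3-\theta)},\ \sqrt{\kappa/m}\Big\}.
\]

\begin{teo}\label{upper}
With probability at least $0.9$, one can find $x\in Q$ and $z\ge0$ with $P(x)+g(z)\le\e$ at either of the following costs:
\begin{enumerate}
\item[(i)] $O(K_1\ln^4(3m\kappa))$ passes and $O(K_1^3\ln^4(3m\kappa))$ single calls;
\item[(ii)] $O(m(K_1+K_2)\ln^4(3m\kappa))$ calls in total.
\end{enumerate}
The implied constants are absolute.
\end{teo}

\begin{proof}
Algorithm~\ref{A2} has $O(\Lambda)$ phases, and hence $O(K\Lambda^3)$ Lagrangian solves. With a small moderate tolerance, all of them succeed with probability at least $0.9$. We abort a run that exceeds this count. By Lemma~\ref{vr} and \eqref{sizes}, its cost is either
\begin{equation}\label{c1}
O(K\Lambda^4)\text{ passes and }O\big((K+(K\e)^{-1})\Lambda^4\big)\text{ single calls,}
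\end{equation}
or
\begin{equation}\label{c2}
O\big((mK+\sqrt{m/\e})\Lambda^4\big)\text{ calls in total.}
\end{equation}

We now reduce \eqref{main} to \eqref{core}. Fix $\sigma\in[1/K_1,1]$. For every vector $d$,
\[
|d|_r\le|d|_1^\theta\,|d|_\infty^{1-\theta}\le\sigma^{\theta-1}(|d|_1+\sigma|d|_\infty).
\]
Since $h$ is monotone and $1$-Lipschitz, it follows that
\[
P(x)\le\hat P(x,s):=\psi(x)+h(s)+\sigma^{\theta-1}\pi(F(x)-s).
\]
One pass gives a box that contains all values of $F$ and of its linearizations on $Q$. Restrict $s$ to this box, and rescale the variable $s$ so that the box has diameter at most $R$. The functions $f_i(x)-s_i$ still have $L$-Lipschitz gradients, because they are affine in $s$. The new domain has squared diameter at most $2R^2$.

After normalization, $\hat P$ has the form \eqref{core}, and the required accuracy is $\e'=\sigma^{1-\theta}/(2\kappa)$. Conditions \eqref{par} hold for $\e'$ and $K=2(\sigma^\theta\kappa)^{1/3}$. Run Algorithm~\ref{A2}, and put $s=\underline F(u)$ in its certificate \eqref{cert}. The resulting point $x$ satisfies
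\[
P(x)\le\min_{u\in Q}\,[\psi(u)+h(\underline F(u))]+\e.
\]
The problem on the right is known. By the minimax theorem its value equals $\min_Q[\psi+\la z,\underline F\ra]-h^*(z)$ for some $z\ge0$. Since $\underline F\le F$, this value is at most $-g(z)$. Thus $P(x)+g(z)\le\e$.

For (i), take $\sigma=1/K_1$ in \eqref{c1}. Then $K=2K_1$ and $\e'=K_1^{-4}/2$.

For (ii), the bound \eqref{c2} equals $m(\sigma^\theta\kappa)^{1/3}+\sqrt{m\kappa\sigma^{\theta-1}}$ up to a factor $O(\Lambda^4)$. There are three cases.
\begin{itemize}
\item If $K_1^2\le m$, take $\sigma=1/K_1$. Both terms are at most $mK_1$.
\item If $K_1^2>m$ and $\kappa\le m^3$, then $K_2=(\kappa m^{-\theta})^{1/(3-\theta)}\in[\sqrt m,m]$. Take $\sigma=K_2/m$. Both terms equal $mK_2$.
\item If $\kappa>m^3$, take $\sigma=1$. Both terms are at most $\sqrt{m\kappa}\le mK_2$.\qedhere
\end{itemize}
\end{proof}

\section*{Lower bounds}

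Both lower bounds hold for $\psi=0$, $h(s)=|[s]_+|_r$ and consistent constraints, so that $\min P=0$. By scaling, only the ratio $LR^2/\e$ matters.

Take a rooted tree of depth $T$ in which every internal node has $N$ children. There is one coordinate $x_v$ for each node. Let $Q$ be the convex hull of the indicator vectors of root-to-leaf paths, so that $R^2=2T$. On $Q$ the coordinates do not increase along any path, and they sum to $1$ on each level. A path $u_0,\dots,u_T$ is chosen uniformly at random and hidden.

Put $\delta=1/(8T)$. Let $\eta(t)=0$ for $t\le\delta$, and let $\eta'(t)=\min\{1,(t-\delta)/\delta\}$ for $t>\delta$. Then $\eta$ is convex, $\eta'$ is $8T$-Lipschitz, and $t-2\delta\le\eta(t)\le[t]_+$.

\begin{teo}\label{passes}
There are absolute constants $c,C>0$ with the following property. Let $K_1\ge C$ and $m\ge CK_1^3\ln^2m$. Suppose that a randomized method makes at most $cK_1$ passes and at most $cm/\ln K_1$ single calls. Then on some instance it finds an $\e$-solution with probability at most $1/m$.
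\end{teo}

\begin{proof}
Set
\[
T=\Big\lfloor\frac{K_1}{14}\Big\rfloor,\quad q=30T^2,\quad k=\Big\lfloor\frac mq\Big\rfloor,\quad t=\Big\lfloor\frac{k}{32T\ln q}\Big\rfloor,\quad N=q^{2t}.
\]
For large $C$ we have $t\ge3\log_2m$.

\emph{Sets attached to the nodes.} Fix $k$ disjoint groups of $q$ indices each. For every node $v$ other than the root, form a set $S_v$ by choosing one index from each group, uniformly and independently. With positive probability the following two properties hold.
\begin{enumerate}
\item[(A)] Let $U$ be the union of the sets on one path. For any second path, the sum of $|S_v\cap U|$ over its nodes that are not on the first path is at most $k/4$.
\item[(B)] For any internal node and any $t$ distinct indices, the fraction of its children $v$ for which $S_v$ contains all these indices is at most $2q^{-t}$.
\end{enumerate}
For (A), condition on $U$. The sum consists of independent indicators and has mean at most $T^2k/q=k/30$. By Chernoff's bound it exceeds $k/4$ with probability at most $(4e/30)^{k/4}\le e^{-k/4}$. There are $N^{2T}\le e^{k/8}$ pairs of paths.

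For (B), each count is binomial with mean at most $q^t$. The total probability of failure is at most $N^Tm^t\exp(-q^t/3)$. This is below $1/2$, because $q^t\ge m^4$, $N^T\le e^m$ and $t\le m$. Fix sets satisfying (A) and (B), and reveal them to the method.

\emph{The constraints.} Define
\begin{equation}\label{hard}
f_i(x)=\sum_{j=1}^T\mathbf 1[i\in S_{u_j}]\,\eta(x_{u_{j-1}})-\sum_{v:\ i\in S_v}x_v.
\end{equation}
These functions are convex with $L=8T$. All of them are nonpositive at the hidden path.

Let $U=\bigcup_jS_{u_j}$. If $x\in Q$ and $x_{u_T}\le\delta$, then (A) gives
\[
\sum_{i\in U}f_i(x)\ge k\sum_{j=1}^T(x_{u_{j-1}}-2\delta-x_{u_j})-\frac k4=k\Big(\frac12-x_{u_T}\Big)\ge\frac{3k}8.
\]
We have $k/m\ge1/(2q)$ and $|U|/m\le1/T$. H\"older's inequality therefore gives
\begin{equation}\label{bad}
P(x)\ge T^{1-\theta}\cdot\frac{3}{16q}=\frac{LR^2}{2560\,T^{3+\theta}}>\frac{LR^2}{\kappa}.
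\end{equation}

\emph{Progress of the method.} Fix its random seed and count its output as one more pass. Put $J=\lfloor tq/6\rfloor$. Divide the run into stages, each ending with a pass or with its $J$th single call, whichever comes first. Since $JT$ is of order $m/\ln K_1$, there are at most $T$ stages when $c$ is small enough.

Consider a modified run in which stage $j$ is answered with the first sum in \eqref{hard} cut off after its $j$th term. Let $\mathcal A_j$ be the event that some point used in stage $j$ has $x_{u_j}>\delta$. If no $\mathcal A_j$ occurs, the omitted terms and their gradients vanish at all queried points. The modified run is then the real run, and its output satisfies \eqref{bad}.

Condition on $u_0,\dots,u_{j-1}$. This determines the earlier stages and leaves $u_j$ uniform among $N$ children. A single call to $f_i$ in stage $j$ depends on $u_j$ only through the bit $\mathbf 1[i\in S_{u_j}]$. By ignoring repeated indices and adding dummy ones, we may assume that exactly $J$ distinct bits are read. Their string determines all points of the stage, of which there are at most $2m$.

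The positions of the first $t$ ones in the string determine $t$ distinct indices that must lie in $S_{u_j}$. By (B), the string has at least $t$ ones with probability at most
\[
\binom Jt\,2q^{-t}\le2^{1-t}.
\]
There are at most $(eJ/t)^t\le(q/2)^t$ strings with fewer than $t$ ones. Each point of $Q$ has $x_v>\delta$ for at most $8T$ children $v$. Hence
\[
\Pr(\mathcal A_j)\le2^{1-t}+\frac{(q/2)^t\cdot16mT}{N}\le18mT\,2^{-t}.
\]
The sum over $j\le T$ is at most $18T^2/m^2\le1/m$. Averaging over the seed gives a path for which the claim holds.
\end{proof}

The next bound places no restriction on single calls. It adapts to the $\ell_r$ norm the idea of \cite{C21} of hiding the links of a chain in random components. For $r=1$ and $r=\infty$, bounds of this order are proved in \cite{WS} and \cite{C21}, respectively.

\begin{teo}\label{total}
Let $K_2\ge11$. If a randomized method makes at most $mK_2/440$ calls, then on some instance it finds an $\e$-solution with probability less than $2/3$.
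\end{teo}

\begin{proof}
Let $T=\lfloor K_2/11\rfloor$, so that there are at most $mT/20$ calls. Choose indices $i_1,\dots,i_T$ uniformly and independently, and put
\[
f_i(x)=\sum_{j:\ i_j=i}\eta(x_{u_{j-1}}-x_{u_j}).
\]
Here $L=32T$, and all $f_i$ vanish at the hidden path. If $x_{u_T}\le\delta$, then $\sum_if_i(x)\ge5/8$. At most $\min\{T,m\}$ of the functions are nonzero, so
\[
P(x)\ge\frac5{8m}\Big(\frac m{\min\{T,m\}}\Big)^{1-\theta}\ge\frac{LR^2}{103\min\{m^\theta T^{3-\theta},\,mT^2\}}>\frac{LR^2}\kappa.
\]
The last step uses $\kappa=\min\{m^\theta K_2^{3-\theta},mK_2^2\}$.

Let stage $j$ end with its first call to $f_{i_j}$, and answer it using only the first $j$ links. The points of this stage are independent of the choice of $u_j$ among its siblings. So, with probability tending to $1$ as $N\to\infty$, every point used in any stage $j$ has $x_{u_j}\le\delta$. This includes the output if it is produced during that stage. On this event the answers are exact, and the method fails unless it completes all $T$ stages.

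Since $i_j$ is uniform and independent of the earlier stages, stage $j$ ends within $m/2$ calls with probability at most $1/2$. To complete all stages, at least $0.9T$ of them must be this short. By Markov's inequality this has probability at most $5/9$. Taking $N$ large proves the theorem.
\end{proof}

\section*{Analysis of the results}

Let $K_1\ge C$ and $m\ge CK_1^3\ln^5m$, with $C$ large. The method of Theorem~\ref{upper}(i) then stays within the budget of single calls in Theorem~\ref{passes}. So, up to a factor $O(\ln^4m)$, the least number of passes under this budget is
\[
K_1=\kappa^{r/(3r+1)}.
\]
If instead $m\le K_1^2$, then $K_1\le K_2$. In this range Theorems~\ref{upper}(ii) and~\ref{total} determine the total number of calls, which is $mK_2$ up to logarithms. The table lists three cases, with constants and logarithms omitted.

\begin{center}
\begin{tabular}{c|c|c|c}
$r$&passes&total calls&total is optimal for\\\hline
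$1$&$\kappa^{1/4}$&$m\kappa^{1/4}+\sqrt{m\kappa}$&$\kappa\ge m^2$\\
$2$&$\kappa^{2/7}$&$m\kappa^{2/7}+m^{4/5}\kappa^{2/5}+\sqrt{m\kappa}$&$\kappa\ge m^{7/4}$\\
$\infty$&$\kappa^{1/3}$&$m\kappa^{1/3}+\sqrt{m\kappa}$&all $m$
\end{tabular}
\end{center}

The last row matches the lower bound of \cite{C21}. The first row shows that for $\kappa\ge m^2$ an average of terms $[f_i(x)]_+$ costs no more calls than a smooth finite sum, up to logarithms. There is a gain even when the gradients are small. Take $r=1$, $M=L=R=1$ and $\e=1/m$. The fast gradient method with a model and smoothing followed by Katyusha both have bounds of order $m^{3/2}$, while Theorem~\ref{upper} gives $\widetilde O(m^{5/4})$.

Now consider the constrained problem
\[
\psi_*=\min\{\psi(x):x\in Q,\ F(x)\le0\}.
\]
Suppose it has a Lagrange multiplier $z_*$ with $\la z_*,s\ra\le\Theta|s|_r$ for all $s$. For $r=1$ this means $z_{*,i}\le\Theta/m$, and for $r=\infty$ it means $\sum_iz_{*,i}\le\Theta$. Apply Theorem~\ref{upper} to $P=\psi+|[2\Theta F]_+|_r$, with $\kappa=2\Theta LR^2/\e$. We have $P\ge\psi_*+\Theta|[F]_+|_r$ and $\min P=\psi_*$. Hence the output satisfies
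\[
\psi(x)\le\psi_*+\e,\qquad |[F(x)]_+|_r\le\e/\Theta,
\]
and $2\Theta z$ is an $\e$-solution of the Lagrange dual problem. So the more evenly the multipliers are spread, the fewer passes are needed.

Theorem~\ref{upper} also covers robust objectives $\max_{z\in\mathcal Z}\la z,F(x)\ra$ for any known compact convex set $\mathcal Z$ of distributions on the indices. Bounded densities with respect to the uniform distribution give the exponent $1/4$. Bounded $\chi^2$-divergence gives $2/7$.

\section*{Conclusion}

We have constructed a primal--dual method that needs $\widetilde O(\kappa^{r/(3r+1)})$ passes over the constraints in place of $O(\sqrt\kappa)$, and we have shown that this exponent is optimal when sampling is limited as in Theorem~\ref{passes}. Like the deterministic method with a model, it is unaffected by the size of the gradients.

The results count oracle calls and not arithmetic operations: every auxiliary problem contains up to $m$ stored linearizations. The lower bounds use very high dimension and queries inside $Q$. For $r<\infty$ and $m>K_1^2$, Theorem~\ref{passes} does not cover methods that make $m$ or more adaptive single calls. Whether such methods can remove the term $mK_1$ from the total remains open.

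\end{document}
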